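\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Higher Order Langevin Monte Carlo for Polynomial Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unadjusted Langevin-type algorithm, whose order grows logarithmically with the dimension, is analysed for targets $\pi\propto e^{-U}$ on $\R^d$, where $U$ is a polynomial of fixed degree $D$. Suppose that $\nabla^2U\succeq-K\mathbf I$, that $\pi$ has spectral gap at least $m$, and that $L\ge K$ controls the moments under $\pi$ of the spectral norm of $\nabla^2U$. From a warm start, accuracy $\varepsilon$ in total variation then costs $\sqrt{L(m+K)}/m$ gradient evaluations, up to a polylogarithmic factor. No bound on higher derivatives is assumed. For convex $U$, a linear change of variables removes the dependence on these parameters. From a warm start, every convex polynomial potential in isotropic position costs $d^{1/2-1/D}\operatorname{polylog}(d/\varepsilon)$ gradient evaluations, whatever its coefficients. The cost falls to $\operatorname{polylog}(d/\varepsilon)$, after preconditioning, for a class that contains all sums of convex polynomials of linear forms. For that class, the preconditioner and the first sample are obtained from the minimizer with $\widetilde O(\sqrt d)$ gradient and Hessian evaluations.
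\end{abstract}

\section{Introduction}
Many computations in Bayesian statistics and statistical physics require samples from a distribution $\pi$ on $\R^d$ with density
\[
e^{-U(x)}\Big/\int_{\R^d}e^{-U(y)}\,dy,
\]
where $d$ is large. A common approach is to discretize the Langevin SDE
\[
dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dw_t,
\]
which leaves $\pi$ invariant. Its Euler scheme is the unadjusted Langevin algorithm (ULA). When $\nabla U$ grows superlinearly, ULA is unstable, and the drift is usually tamed \cite{tula}. Sabanis and Zhang \cite{SZ} showed that higher derivatives of $U$ remain useful in this setting. Their tamed algorithm, HOLA, has Wasserstein rate up to $3/2$ for strongly convex potentials. The constants in their superlinear bounds, however, are exponential in $d$.

This article asks how far higher order schemes can reduce the cost of sampling with a superlinear drift when the dimension and the conditioning are counted too. It treats polynomial potentials, the basic examples with superlinear gradient. They include the double well, lattice $\varphi^4$ models and $\ell_p$ regression with even $p$.

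The algorithm carries a velocity $v\in\R^d$. For $z=(x,v)$, set $x_0=x$, $v_0=v$ and
\begin{equation}\label{rec}
x_{i+1}=\frac{v_i}{i+1},\qquad
v_{i+1}=-\frac1{i+1}\,[t^i]\,\nabla U\Big(\sum_{l\le i}x_lt^l\Big),\qquad
\Phi_k^\tau(z)=\sum_{i=0}^k\tau^i(x_i,v_i),
\end{equation}
where $[t^i]$ extracts the coefficient of $t^i$. Thus $\Phi_k^\tau$ is the Taylor polynomial of order $k$ of the flow $\Phi^\tau$ of $\dot x=v$, $\dot v=-\nabla U(x)$. Given a mean step size $\gamma$, a probability $p$ and scales $\eta,L>0$, one step from $Z_n=(X_n,V_n)$ is as follows.
\begin{enumerate}[label=(\roman*)]
\item Draw $\tau$ from the exponential law with mean $\gamma$, and put $(X',V')=\Phi_k^\tau(Z_n)$.
\item With probability $p$, replace $V'$ by a standard Gaussian vector.
\item Draw standard Gaussian vectors $\xi_1,\xi_2$, and put
\begin{equation}\label{scheme}
Z_{n+1}=(X'+\eta L^{-1/2}\xi_1,\;V'+\eta\xi_2).
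\end{equation}
\end{enumerate}
All draws are independent, and there is no acceptance step. The position update in (i) begins
\[
x+\tau v-\frac{\tau^2}2\nabla U-\frac{\tau^3}6\nabla^2U\,v+\frac{\tau^4}{24}\big(\nabla^2U\,\nabla U-\nabla^3U[v,v]\big)+\cdots.
\]
For Gaussian $v$, the first three terms form a ULA step. The next terms involve the same derivatives as HOLA, since $\nabla^3U[v,v]$ has mean $\vec\Delta(\nabla U)$.

If $U$ has degree at most $D$, the polynomial in $t$ in \eqref{rec} has degree at most $i(D-1)$. Its coefficients can therefore be found by interpolation. Consequently \emph{one step costs at most $Dk^2$ evaluations of $\nabla U$}.

Two facts drive the results. First, polynomials satisfy a Markov--Bernstein inequality in $L^2(\pi)$ in which the dimension does not appear (Proposition \ref{markov}). It bounds all the Taylor coefficients of the flow in terms of the typical size of the Hessian. The order $k$ then absorbs the dimension and the accuracy, and the step size need not shrink polynomially in either (Theorem \ref{thm1}). Second, convex polynomial potentials cannot be badly conditioned in the right linear coordinates (Theorem \ref{thm2}).

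Section \ref{main} states the assumptions and results, and Section \ref{related} compares them with earlier work. Theorem \ref{thm1} is proved in Section \ref{semi}. Section \ref{convex} contains the proofs for convex potentials and three examples. Some standard analytic facts are collected in the Appendix.

The following notation is used. The Euclidean norm of a vector and the spectral norm of a matrix are written $|\cdot|$. For a symmetric matrix $H$, put $H[w]=w^{\mathsf T}Hw$, and let $\preceq$ denote the order of quadratic forms. One writes $\pi(f)=\int f\,d\pi$ and $d_{\rm TV}(\nu,\pi)=\sup_E|\nu(E)-\pi(E)|$. The symbols $\|\cdot\|_q$, $\|\cdot\|=\|\cdot\|_2$ and $\ip\cdot\cdot$ refer to the probability measure under consideration. Inside these norms, arrays carry the Euclidean norm of their entries. A law $\nu$ is \emph{$B$-warm} for $\pi$ if $\pi((d\nu/d\pi)^2)\le B^2$.

\section{Main results}\label{main}
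Fix an integer $D\ge2$. The following conditions are used.
\begin{enumerate}[label=\textbf{H\arabic*}]
\item\label{h1} $U$ is a polynomial of degree at most $D$, $e^{-U}$ is integrable, and $\nabla^2U\succeq-K\mathbf I$ for some $K\ge0$.
\item\label{h2} There is $m>0$ such that $m\Var_\pi(f)\le\pi(|\nabla f|^2)$ for all locally Lipschitz $f\in L^2(\pi)$.
\item\label{h3} There is $L\ge K$ such that $\pi(|\nabla^2U|^q)^{1/q}\le Lq^D$ for all $q\ge1$.
\end{enumerate}
Condition \ref{h3} measures the Hessian at typical points only.

\begin{remark}
Unless stated otherwise, $C,c>0$ depend only on $D$ and may change from line to line.
\end{remark}

\begin{remark}\label{basic}
Under \ref{h1}--\ref{h3}, all polynomials are $\pi$-integrable, the flow $\Phi^\tau$ exists for all times, and $m\le L$. See Appendix \ref{app}.
\end{remark}

Put
\[
Q=\frac{\sqrt{L(m+K)}}m\ge1.
\]
For $K=0$ this is $\sqrt{L/m}$. Given $\varepsilon\in(0,1)$, $B\ge1$ and a constant $A$, set $\lambda=A\log(2dBQ/\varepsilon)$ and
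\begin{equation}\label{par}
k=\lceil3\lambda\rceil,\quad\eta=e^{-2\lambda},\quad\gamma=\frac{1}{\sqrt L\,\lambda^{2D+2}},\quad p=\gamma\sqrt{m+K},\quad n=\lceil Q\lambda^{2D+3}\rceil.
\end{equation}

\begin{theorem}\label{thm1}
There is $A$, depending only on $D$, with the following property. Assume \ref{h1}--\ref{h3}. Let the law of $X_0$ be $B$-warm, and let $V_0$ be an independent standard Gaussian vector. Then the scheme \eqref{scheme} with parameters \eqref{par} satisfies
\[
d_{\rm TV}(\operatorname{Law}(X_n),\pi)\le\varepsilon,
\]
and $n$ steps use at most $CQ\log^{2D+5}(2dBQ/\varepsilon)$ gradient evaluations. Moreover, for measurable $|f|\le1$ and integers $1\le T\le1/\varepsilon$,
\begin{equation}\label{mse}
\E\Big|\frac1T\sum_{i=1}^Tf(X_{in})-\pi(f)\Big|^2\le\frac1T+\varepsilon.
\end{equation}
\end{theorem}

By \eqref{mse}, the cost of $n$ steps is also the cost of one effective sample in a Monte Carlo average.

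For convex potentials, \ref{h2} and \ref{h3} need not be assumed. Consider two further conditions.
\begin{enumerate}[label=\textbf{H\arabic*}]
\setcounter{enumi}{3}
\item\label{h4} \ref{h1} holds with $K=0$, that is, $U$ is convex.
\item\label{h5} There are nonnegative polynomials $h_1,\dots,h_N$ of degree at most $D$ and constant matrices $G_1,\dots,G_N\succeq0$ such that, for all $x$,
\[
\sum_jh_j(x)G_j\preceq\nabla^2U(x)\preceq D\sum_jh_j(x)G_j.
\]
\end{enumerate}

\begin{remark}\label{class}
Condition \ref{h5} is preserved by sums and by affine changes of variables. It holds for convex quadratics. It holds for $\phi(a\cdot x)$, where $\phi$ is any convex polynomial of degree at most $D$, with $h=\phi''(a\cdot x)$ and $G=aa^{\mathsf T}$. It also holds for $|Fx-b|^{2r}$, where $F$ is any matrix and $2\le2r\le D$, with $h=2r|Fx-b|^{2r-2}$ and $G=F^{\mathsf T}F$.
\end{remark}

Let $\Sigma$ be the covariance matrix of $\pi$, and let $J=\pi(\nabla^2U)$ be its Fisher information matrix.

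\begin{theorem}\label{thm2}
Assume \ref{h4}.
\begin{enumerate}[label=(\alph*)]
\item If $\frac12\mathbf I\preceq\Sigma\preceq2\mathbf I$, then \ref{h2} and \ref{h3} hold with $m=c/\log(2d)$ and $L=Cd^{1-2/D}$.
\item If \ref{h5} holds, then
\[
J^{-1}\preceq\Sigma\preceq C\log^D(2d)\,J^{-1}.
\]
If also $\frac12\mathbf I\preceq J\preceq2\mathbf I$, then \ref{h2} and \ref{h3} hold with $m=c/\log^{D+1}(2d)$ and $L=C\log^D(2d)$.
\end{enumerate}
\end{theorem}

Each of the two normalizations can be achieved by a linear change of variables. Inserting these constants into Theorem \ref{thm1} gives the following.

\begin{corollary}\label{cor}
Assume \ref{h4} and a $B$-warm start. Accuracy $\varepsilon$ in total variation is reached with at most
\[
Cd^{\frac12-\frac1D}\log^{2D+6}(2dB/\varepsilon)
\]
gradient evaluations if $\frac12\mathbf I\preceq\Sigma\preceq2\mathbf I$. If \ref{h5} holds and $\frac12\mathbf I\preceq J\preceq2\mathbf I$, it is reached with at most
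\[
C\log^{3D+6}(2dB/\varepsilon)
\]
gradient evaluations.
\end{corollary}

These bounds do not involve the coefficients of $U$, the number $N$ of terms, or a strong convexity constant. Under \ref{h5}, the coordinates and the warm start can also be constructed.

\begin{theorem}\label{thm3}
Assume \ref{h4}, \ref{h5} and $U(0)=\min U=0$. Let $\Theta\ge2$ be a known number such that $U(x)\le1$ for $|x|\le1/\Theta$ and $U(x)\ge1$ for $|x|\ge\Theta$. For every $\varepsilon\in(0,1)$, a point whose law is within $\varepsilon$ of $\pi$ in total variation can be generated with at most
\[
C\sqrt d\,\log(2d\Theta)\,\log^C\!\big(2d\log(2d\Theta)/\varepsilon\big)
\]
gradient evaluations, Hessian evaluations and Cholesky factorizations. The decomposition in \ref{h5} need not be known.
\end{theorem}

\section{Related work and discussion}\label{related}
{\bf Higher order and tamed schemes.} The analysis of HOLA \cite{SZ} was extended to nonconvex potentials in Wasserstein distance in \cite{NZ}. Stochastic Runge--Kutta methods avoid the higher derivatives \cite{LWME,YW}. Recent bounds for tamed Euler and randomized schemes are given in \cite{LN}. These schemes have fixed order, and their complexity bounds are polynomial in $1/\varepsilon$. Here the order grows with $\log(d/\varepsilon)$. No taming is needed because, over the length of the run, the scheme coincides with high probability with a chain that preserves the target.

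{\bf Dependence on the dimension.} Samplers that use only gradients and have polylogarithmic dependence on $1/\varepsilon$ are given in \cite{CCDR}; see also \cite{CCRZ}. Under a global bound on the Hessian, the dimension dependence has been improving quickly. No claim is made here about that class, whose only polynomial members are quadratic.

The closest earlier result to Theorem \ref{thm1} is that of Lee, Song and Vempala \cite{LSV}. They approximate Hamiltonian trajectories by polynomials in time. This gives polylogarithmic gradient counts for well-conditioned sums of ridge functions, under bounds on the derivatives of those functions and an incoherence condition on the data. A related idea is used for diffusion models in \cite{GCS}. Theorem \ref{thm1} needs no ridge structure, incoherence or convexity. Proposition \ref{markov} takes the place of assumptions on derivative tensors. Its Gaussian case is classical; see \cite{EI} and the references there.

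{\bf Conditioning.} For a general log-concave density in isotropic position, the bound in \cite{KV} is $\widetilde O(d^2)$ evaluations of the density from a warm start. A gradient of $U$ can be interpolated from $O(d)$ values, so Corollary \ref{cor} gives $\widetilde O(d^{3/2-1/D})$ such evaluations for every convex polynomial. Covariance and Fisher preconditioners, and the cost of learning them, are studied in \cite{HMN,HL}. Theorem \ref{thm2} bounds their quality from the algebraic form of the potential alone. The annealing path in Theorem \ref{thm3} is the Gaussian cooling of \cite{CV}.

{\bf Rate of convergence.} The exact chain behind \eqref{scheme} is a version of randomized Hamiltonian Monte Carlo \cite{BS}. Its continuous time rate $m/\sqrt{m+K}$ is due to Lu and Wang \cite{LW}. Lemma \ref{hypo} is a discrete version that tolerates step (iii). Its proof uses the modified norm of \cite{DMS}, with a shifted resolvent as in \cite{FLL}.

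{\bf Limitations.} The results concern polynomials of fixed degree and exact real arithmetic. They do not cover the nonpolynomial potentials allowed in \cite{SZ}. Costs are counted in evaluations, and the logarithmic exponents are not optimized. Theorem \ref{thm1} is a finite horizon statement and asserts nothing about an invariant law of the scheme. Without \ref{h5}, only the exponent $1/2-1/D$ is proved. Whether every convex polynomial has a polylogarithmic condition number in isotropic position is left open.

\section{Semiconvex case}\label{semi}
Assume \ref{h1}--\ref{h3}. Multiplying position and time by $\sqrt L$ replaces $(L,m,K)$ by $(1,m/L,K/L)$ and leaves $Q$ unchanged. One may therefore take $L=1$. Put $s=m+K$, so that
\[
m\le1,\qquad K\le1,\qquad s\le2,\qquad Q=\sqrt s/m,\qquad 1/m\le Q^2.
\]
Let $W(x,v)=U(x)+|v|^2/2$, and let $\mu\propto e^{-W}$ be the corresponding probability measure on $\R^{2d}$. By tensorization, $\mu$ satisfies \ref{h2} with the same $m$. Also $\mu(|\nabla^2W|^q)^{1/q}\le2q^D$. The flow $\Phi^\tau$ preserves $\mu$ and has generator
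\[
\cL=v\cdot\nabla_x-\nabla U\cdot\nabla_v.
\]
For a vector field $w$ on $\R^{2d}$, write $\nabla^*w=-\operatorname{div}w+\nabla W\cdot w$. This is the adjoint of $\nabla$ in $L^2(\mu)$.

\subsection{Moment bounds}
\begin{prop}\label{markov}
For every integer $R\ge1$ and every polynomial $P$ on $\R^{2d}$ of degree at most $R$,
\[
\|\nabla P\|^2\le M\|P\|^2,\qquad M=CR\big(R\log(2R/m)\big)^D.
\]
\end{prop}
\begin{proof}
Let $M_r$ and $\Gamma_r$ be the best constants in
\[
\|\nabla w\|^2\le M_r\|w\|^2,\qquad\|w\|_4^2\le\Gamma_r\|w\|^2,
\]
where $w$ ranges over polynomial maps of degree at most $r$ with any finite number of components. Then $M_0=0$ and $\Gamma_0=1$. By summing over components, $M_r$ can be computed on scalar polynomials.

Let $P$ have degree at most $r\ge1$, and put $w=\nabla P$. Integration by parts gives
\begin{equation}\label{boch}
\|w\|^2=\ip P{\nabla^*w},\qquad\|\nabla^*w\|^2=\|\nabla w\|^2+\mu(\nabla^2W[w]).
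\end{equation}
The field $w$ has degree at most $r-1$. Let $q\ge2$. H\"older's inequality, followed by interpolation of $|w|^2$ between $L^1$ and $L^2$, yields
\[
\mu(\nabla^2W[w])\le2q^D\big\||w|^2\big\|_{q/(q-1)}\le2q^D\Gamma_{r-1}^{2/q}\|w\|^2.
\]
By \eqref{boch}, $\|w\|^4\le\|P\|^2(M_{r-1}+2q^D\Gamma_{r-1}^{2/q})\|w\|^2$. Hence
\begin{equation}\label{Mrec}
M_r\le M_{r-1}+2q^D\Gamma_{r-1}^{2/q}.
\end{equation}

Now let $w$ be any polynomial map of degree at most $r$. The Poincar\'e inequality for $|w|^2$ gives
\[
\|w\|_4^4\le\|w\|^4+\frac4m\|w\|_4^2\|\nabla w\|_4^2.
\]
Divide by $\|w\|_4^2$, and use $\|w\|\le\|w\|_4$ and $\|\nabla w\|_4^2\le\Gamma_{r-1}M_r\|w\|^2$. This gives
\begin{equation}\label{Grec}
\Gamma_r\le1+\frac4mM_r\Gamma_{r-1}.
\end{equation}

Take $q=C_1R\log(2R/m)$ and $\Lambda=2eq^D$. If $C_1$ is large in terms of $D$, then $q\ge2$ and $(1+4R\Lambda/m)^{2R/q}\le e$. Induction in \eqref{Mrec} and \eqref{Grec} now shows that
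\[
M_r\le r\Lambda,\qquad\Gamma_r\le(1+4R\Lambda/m)^r\qquad(0\le r\le R).\qedhere
\]
\end{proof}

\begin{lemma}\label{local}
Let $\tau$ be exponential with mean $\gamma$. If $A$ is large in terms of $D$, the parameters \eqref{par} give
\[
\E_\tau\|\Phi^\tau-\Phi_k^\tau\|\le\sqrt{2d}\,Q\,e^{-3\lambda}.
\]
\end{lemma}
\begin{proof}
The operator $\cL$ raises the degree of a polynomial by at most $D-2$. Thus the components of $\cL^iz$, $i\le k+1$, have degree at most $R=(k+1)D$. Let $M$ be the constant of Proposition \ref{markov} for this $R$.

For a polynomial $P$, the field $w=(-\nabla_vP,\nabla_xP)$ has zero divergence. It satisfies $|w|=|\nabla P|$ and $\nabla^*w=\cL P$. If $P$ and $\cL P$ both have degree at most $R$, then
\[
\|\cL P\|^2=\ip w{\nabla\cL P}\le\|\nabla P\|\,\|\nabla\cL P\|\le M\|P\|\,\|\cL P\|.
\]
Iterating and using the Poincar\'e inequality, one obtains
\[
\|\cL^{k+1}z\|\le M^{k+1}\|z-\mu(z)\|\le M^{k+1}\sqrt{2d/m}.
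\]
Taylor's formula reads
\[
\Phi^\tau-\Phi_k^\tau=\int_0^\tau\frac{(\tau-t)^k}{k!}\,(\cL^{k+1}z)\circ\Phi^t\,dt.
\]
The flow preserves $\mu$, and $\E\tau^{k+1}=(k+1)!\,\gamma^{k+1}$. The expectation in the lemma is therefore at most $(\gamma M)^{k+1}\sqrt{2d}\,Q$. Finally, $R\le C\lambda$ and $\log(2R/m)\le C\lambda$, so $M\le C\lambda^{2D+1}$. Hence $\gamma M\le C/\lambda\le1/e$ for large $A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
The scheme is compared with an \emph{exact chain}, which is used only in the proof. That chain applies $\Phi^\tau$ in step (i) and keeps step (ii). It replaces step (iii) by the Metropolis kernel $\cS$, which proposes $z+\eta\xi$, with $\xi$ standard Gaussian in $\R^{2d}$, and accepts with probability $1\wedge e^{W(z)-W(z+\eta\xi)}$. The operator $\cS$ is a self-adjoint contraction on $L^2(\mu)$.

\begin{lemma}\label{metro}
Suppose $\eta^2d\le1$. The rejection probability $\chi(z)$ of $\cS$ satisfies $\|\chi\|^2\le\eta\sqrt{2d}$. For every $\psi\in L^2(\mu)$ with weak gradient in $L^2(\mu)$,
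\[
\|(\cS-I)\psi\|\le\sqrt2\,\eta\|\nabla\psi\|.
\]
\end{lemma}
\begin{proof}
Write $\mu$ also for the density. Since $\mu(|\nabla W|^2)=\mu(\Delta W)\le2d$,
\[
\|\chi\|^2\le\mu(\chi)=\E_\xi\int(\mu(z)-\mu(z+\eta\xi))_+\,dz\le\eta\,\E_\xi\,\mu(|\xi\cdot\nabla W|)\le\eta\sqrt{2d}.
\]
As $\nabla^2W\succeq-\mathbf I$, one has $\mu(z)\wedge\mu(z+\eta\xi)\le e^{\eta^2|\xi|^2/8}\mu(z+t\eta\xi)$ for $t\in[0,1]$. Jensen's inequality and integration along the segment then give
\begin{align*}
\|(\cS-I)\psi\|^2&\le\E_\xi\int\big(\mu(z)\wedge\mu(z+\eta\xi)\big)\,|\psi(z+\eta\xi)-\psi(z)|^2\,dz\\
&\le\eta^2\,\E_\xi\Big[e^{\eta^2|\xi|^2/8}\mu(|\xi\cdot\nabla\psi|^2)\Big]
=\frac{\eta^2\|\nabla\psi\|^2}{(1-\eta^2/4)^{d+1}}\le2\eta^2\|\nabla\psi\|^2.\qedhere
\end{align*}
\end{proof}

Let $\Pi$ denote integration in $v$ against the standard Gaussian law. The exact chain acts on densities with respect to $\mu$ through the contraction
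\[
\cP=\cS\,\big((1-p)I+p\Pi\big)\,(I+\gamma\cL)^{-1}.
\]

\begin{lemma}\label{hypo}
Suppose $p=\gamma\sqrt s\le1$, $\eta^2d\le1$ and $\eta\le\gamma/(132Q)$. If $f\in L^2(\mu)$ has mean zero, then for all $i\ge0$,
\[
\|\cP^if\|\le2e^{-i\gamma/(132Q)}\|f\|.
\]
\end{lemma}
\begin{proof}
\emph{A modified norm.} Let $\cD=-\Delta+\nabla U\cdot\nabla$ on $L^2(\pi)$. For $g\in L^2(\mu)$ with mean zero, define
\[
\rho=\Pi g,\qquad j=\Pi(vg),\qquad u=(s+\cD)^{-1}\rho.
\]
Let $\tilde u\in H^1(\pi)$ solve $s\ip{\tilde u}\varphi+\ip{\nabla\tilde u}{\nabla\varphi}=\ip j{\nabla\varphi}$ for all $\varphi\in H^1(\pi)$. Put
\[
a^2=\ip\rho{\cD u}=\|\cD u\|^2+s\|\nabla u\|^2,\qquad b=\|g-\rho\|.
\]
The spectral theorem, \ref{h2} and Bochner's inequality \eqref{bochD} give
\begin{equation}\label{ell}
\frac m{2s}\|\rho\|^2\le a^2\le\|\rho\|^2,\qquad
\sqrt s\|\nabla u\|\le a\wedge\frac{\|\rho\|}2,\qquad\|\nabla^2u\|\le a.
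\end{equation}
Taking $\varphi=\tilde u$ and using Bessel's inequality in $v$, one also has $\|\nabla\tilde u\|\le\|j\|\le b$.

Define $\cC g=\frac12(v\cdot\nabla u+\tilde u)$. If primes denote the objects attached to a second function $g'$, then
\[
\ip{g'}{\cC g}=\tfrac12\big(\ip{j'}{\nabla u}+\ip j{\nabla u'}\big).
\]
So $\cC$ is symmetric, and $\sqrt s\,|\ip g{\cC g}|\le b\|\rho\|/2\le\|g\|^2/4$. Moreover, since $s\le2$,
\begin{equation}\label{gradC}
s\|\nabla\cC g\|^2=\frac s4\big(\|\nabla^2u\|^2+\|\nabla\tilde u\|^2+\|\nabla u\|^2\big)\le\|g\|^2.
\end{equation}
The quadratic form
\[
\cE(g)=\|g\|^2+\frac{\sqrt s}8\ip g{\cC g}
\]
satisfies $\frac{31}{32}\|g\|^2\le\cE(g)\le\frac{33}{32}\|g\|^2$.

\emph{Step (i).} Take $g=(I+\gamma\cL)^{-1}f$, which has mean zero. One computes
\[
2\cL\cC g=-\cD u+\big(\nabla^2u[v]-\Delta u\big)+v\cdot\nabla\tilde u.
\]
This belongs to $L^2(\mu)$, so $\cC g$ is in the domain of $\cL$ (Appendix \ref{app}). The middle term has mean zero in $v$ and norm $\sqrt2\|\nabla^2u\|$. As $\cL$ is skew-adjoint,
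\[
2\ip{\cL g}{\cC g}=-2\ip g{\cL\cC g}\ge a^2-\sqrt2\,ab-b^2.
\]
Expand $\cE(g+\gamma\cL g)$, discard the nonnegative term $\gamma^2\cE(\cL g)$, and use $\ip{\cL g}g=0$. This gives
\begin{equation}\label{flowE}
\cE(f)\ge\cE(g)+\frac p8\big(a^2-\sqrt2\,ab-b^2\big).
\end{equation}

\emph{Step (ii).} Put $h=\rho+(1-p)(g-\rho)$. Passing from $g$ to $h$ leaves $u$ unchanged and multiplies $j$ by $1-p$. Hence
\[
\cE(h)=\cE(g)-(2p-p^2)b^2-\frac{p\sqrt s}8\ip j{\nabla u}\le\cE(g)-pb^2+\frac p8ab.
\]
Combine this with \eqref{flowE}, the inequality $(1+\sqrt2)ab\le a^2/2+3b^2$, and \eqref{ell}. One obtains
\[
\cE(f)-\cE(h)\ge p\Big(\frac{a^2}{16}+\frac{b^2}2\Big)\ge\frac{pm}{32s}\|g\|^2\ge\frac{pm}{32s}\|h\|^2\ge\alpha\,\cE(h),
\]
where $\alpha=pm/(33s)=\gamma/(33Q)\le1/33$.

\emph{Step (iii).} By $\|\cS h\|\le\|h\|$, Lemma \ref{metro} and \eqref{gradC},
\[
\cE(\cS h)-\cE(h)\le\frac{\sqrt s}8\ip h{(\cS-I)\cC(\cS+I)h}\le\frac{2\sqrt2}8\,\eta\|h\|^2\le\eta\,\cE(h).
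\]
Since $\eta\le\alpha/4$, it follows that $\cE(\cP f)\le\frac{1+\eta}{1+\alpha}\cE(f)\le e^{-\alpha/2}\cE(f)$. Iteration and the equivalence of norms complete the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}.}
For large $A$, the parameters \eqref{par} satisfy the hypotheses of Lemmas \ref{local}--\ref{hypo}. Let $\zeta(z)$ be the total variation distance between one step of the scheme and one step of the exact chain, both started at $z$.

Use the same randomness in steps (i) and (ii), and let $z'$ be the exact state after these two steps. Two Gaussian laws with covariance $\eta^2\mathbf I$ and means $y,y'$ are at distance at most $|y-y'|/\eta$. Therefore
\[
\zeta(z)\le\eta^{-1}\E|\Phi^\tau(z)-\Phi^\tau_k(z)|+\E\,\chi(z').
\]
The transition from $z$ to $z'$ preserves $\mu$. Lemmas \ref{local} and \ref{metro} thus give
\[
\|\zeta\|\le\sqrt{2d}\,Qe^{-\lambda}+(2d)^{1/4}e^{-\lambda}\le3\sqrt d\,Qe^{-\lambda}.
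\]

Let $f_0$ be the density of $Z_0$ with respect to $\mu$. Then $\|\cP^if_0\|\le B$ for every $i$. Start both chains at $Z_0$, and couple each step maximally as long as they agree. The probability that they separate within $Tn$ steps, $T\le1/\varepsilon$, is at most
\[
\sum_{i<Tn}\ip{\cP^if_0}\zeta\le\delta_1:=6\varepsilon^{-1}B\sqrt d\,Q^2\lambda^{2D+3}e^{-\lambda}.
\]
Since $n\gamma/Q\ge\lambda$, Lemma \ref{hypo} shows that the exact chain at time $n$ is within $\delta_2:=Be^{-\lambda/132}$ of $\mu$. Hence $d_{\rm TV}(\operatorname{Law}(X_n),\pi)\le\delta_1+\delta_2$.

In the same way, the law of $(Z_n,Z_{2n},\dots,Z_{Tn})$ is within $\delta_1+\delta_2$ of its counterpart for the stationary exact chain. For that chain, each term of the average in \eqref{mse} has variance at most $1$. By Lemma \ref{hypo}, distinct terms have covariance at most $2e^{-\lambda/132}$. The squared error never exceeds $4$, so the left side of \eqref{mse} is at most $1/T+4\delta_1+6\delta_2$.

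As $\lambda=A\log(2dBQ/\varepsilon)$, one has $4\delta_1+6\delta_2\le\varepsilon$ once $A$ is large in terms of $D$. Finally, $n$ steps use at most $Dk^2n\le CQ\lambda^{2D+5}$ gradient evaluations.\qed

\section{Convex case}\label{convex}
Assume \ref{h4}, so that $\pi$ is log-concave. It has all moments, and $U$ attains its minimum at some point $x^*$. By convexity and integration by parts,
\begin{equation}\label{meanU}
\pi(U)-\min U\le\pi\big(\nabla U\cdot(x-x^*)\big)=d.
\end{equation}

\subsection{Moment bounds and functional inequalities}
Four published results on log-concave measures are used.
\begin{enumerate}[label=(F\arabic*)]
\item\label{cw} \cite[Theorems 7 and 8]{CW}. Let $P\ne0$ be a polynomial of degree at most $D$ with values in a finite-dimensional normed space. For $q\ge1$ and $\delta>0$,
\[
\pi(|P|^q)^{1/q}\le Cq^D\pi(|P|),\qquad\pi\big(|P|<\delta\,\pi(|P|)\big)\le C\delta^{1/D}.
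\]
\item\label{kls} \cite[Theorem 1.2]{Kl}. Condition \ref{h2} holds with $1/m=C\log(2d)\,|\Sigma|$.
\item\label{vare} \cite{Ng}; see also \cite[Remark 4.2]{Kl}. One has $\Var_\pi(U)\le d$.
\item\label{tr} \cite{BL,CE}. Put $\beta(x,y)=U(y)-U(x)-\nabla U(x)\cdot(y-x)$. For every probability measure $\nu$, the infimum of $\E\beta(X,X')$ over couplings with $X\sim\pi$ and $X'\sim\nu$ is at most the relative entropy $\mathrm{KL}(\nu|\pi)$.
\end{enumerate}
By \ref{cw}, condition \ref{h3} holds for any $L\ge C\pi(|\nabla^2U|)$. Also, if \ref{h2} and \ref{h3} hold with constants $m$ and $L$, then in the coordinates $y=Fx$ they hold with
\begin{equation}\label{change}
m/|F|^2\qquad\text{and}\qquad L|F^{-1}|^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm2}}
The coefficients of a polynomial $\phi$ of degree at most $D$ in one variable are bounded by $C\sup_{[0,1]}|\phi|$. If $\phi$ is convex and $\phi(0)=\phi'(0)=0$, this supremum equals $\phi(1)$. Applying this to $\phi(t)=\beta(x,x+tw)$ gives
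\begin{equation}\label{doub}
\beta(x,x+tw)\le Ct^D\beta(x,x+w),\qquad t\ge1.
\end{equation}

\begin{lemma}\label{ball}
Suppose that $\pi$ has mean zero, $\frac12\mathbf I\preceq\Sigma\preceq2\mathbf I$ and $\min U=0$. Then $U(x)\le Cd$ whenever $|x|\le cd^{1/D}$.
\end{lemma}
\begin{proof}
Fix a unit vector $\theta$ and let $E=\{x:\theta\cdot x\ge0\}$. By \ref{cw},
\[
\pi\big((\theta\cdot x)\mathbf 1_E\big)=\tfrac12\pi(|\theta\cdot x|)\ge c.
\]
The Cauchy--Schwarz inequality then gives $\pi(E)\ge c$. The law $\nu=\pi(\cdot\mid E)$ therefore satisfies $\nu(\theta\cdot x)\ge c$ and $\mathrm{KL}(\nu|\pi)\le C$. By \ref{vare}, it also satisfies $\nu(U)-\pi(U)\le C\sqrt d$.

By \ref{tr}, there is a coupling $X\sim\pi$, $X'\sim\nu$ with $\E\beta(X,X')\le C$. Put $t=d^{1/D}$. Convexity and \eqref{doub} give
\[
U\big(X+t(X'-X)\big)\le U(X)+t\big(U(X')-U(X)\big)+Ct^D\beta(X,X').
\]
Take expectations, and use Jensen's inequality, $\E X=0$ and \eqref{meanU}. Since $D\ge2$,
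\[
U(t\,\E X')\le d+Ct\sqrt d+Ct^D\le Cd.
\]
On the other hand, $\theta\cdot t\,\E X'\ge ct$. So the closed convex set $\{U\le Cd\}$ has support function at least $ct$ in every direction. It therefore contains the centered ball of radius $ct$.
\end{proof}

\noindent{\bf Proof of part (a).}
Translate $\pi$ and subtract a constant from $U$, so that Lemma \ref{ball} applies. Let $r=cd^{1/D}$ be the radius in that lemma. Fix $x$ and a unit vector $\theta$. On the segment from $x$ to $\pm r\theta$, one has $0\le U\le U(x)+Cd$. The bound on coefficients gives
\[
\nabla^2U(x)[\pm r\theta-x]\le C(U(x)+d).
\]
The two vectors differ by $2r\theta$, and the Hessian is positive semidefinite. Hence
\[
|\nabla^2U(x)|\le Cd^{-2/D}(U(x)+d)\qquad\text{for all }x.
\]
By \eqref{meanU}, $\pi(|\nabla^2U|)\le Cd^{1-2/D}$, which gives $L$. The value of $m$ comes from \ref{kls}.\qed

\medskip
\noindent{\bf Proof of part (b).}
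Integration by parts gives $J=\pi(\nabla U\nabla U^{\mathsf T})$ and $\pi\big((x-\pi(x))\nabla U^{\mathsf T}\big)=\mathbf I$. Thus $(\theta\cdot\theta')^2\le\Sigma[\theta]J[\theta']$ for all $\theta,\theta'$. It follows that $J$ is invertible and $J^{-1}\preceq\Sigma$.

Discard the zero polynomials in \ref{h5}. By Carath\'eodory's theorem for cones, applied to $\sum_jh_jG_j$ in the space of matrix polynomials, one may assume $N\le(d+1)^{D+2}$. Rescale so that $\pi(h_j)=1$, and put $G=\sum_jG_j$. Then $G\preceq J\preceq DG$. Change coordinates so that $G=\mathbf I$. In these coordinates $|\nabla^2U|\le D\max_jh_j$. Taking $q=\log(eN)$ in \ref{cw} gives
\begin{equation}\label{upper}
\pi(|\nabla^2U|)\le CN^{1/q}q^D\le C\log^D(2d).
\end{equation}

It remains to bound $\sigma^2=|\Sigma|$. Let $\theta$ be a unit eigenvector for this eigenvalue. Put $f=\theta\cdot(x-\pi(x))$ and $w=\nabla\cD^{-1}f$, where $\cD=-\Delta+\nabla U\cdot\nabla$. The inverse exists on centered functions by \ref{kls}. Integration by parts, Bochner's inequality \eqref{bochD} and \ref{kls} give, respectively,
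\begin{equation}\label{three}
\pi(\theta\cdot w)=\sigma^2,\qquad\pi(\nabla^2U[w])\le\sigma^2,\qquad\|w\|^2=\ip f{\cD^{-1}f}\le C\log(2d)\,\sigma^4.
\end{equation}
Write $\theta\cdot w=\sum_j\theta^{\mathsf T}G_jw$, and split each term according to whether $h_j\ge\delta$. By the Cauchy--Schwarz inequality, \ref{h5} and \eqref{three},
\[
\sum_j\pi\big(\mathbf 1_{\{h_j\ge\delta\}}\theta^{\mathsf T}G_jw\big)
\le\Big(\sum_jG_j[\theta]\Big)^{1/2}\Big(\frac1\delta\sum_j\pi(h_jG_j[w])\Big)^{1/2}\le\frac\sigma{\sqrt\delta}.
\]
For the remaining terms, \ref{cw} and \eqref{three} give
\[
\sum_j\pi\big(\mathbf 1_{\{h_j<\delta\}}\theta^{\mathsf T}G_jw\big)
\le\Big(\sum_j\pi(h_j<\delta)\,G_j[\theta]\Big)^{1/2}\|w\|\le\big(C\delta^{1/D}\log(2d)\big)^{1/2}\sigma^2.
\]
Choose $\delta=c/\log^D(2d)$ so that the last expression is at most $\sigma^2/2$. Adding the two bounds gives $\sigma^2\le\sigma/\sqrt\delta+\sigma^2/2$, and so
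\begin{equation}\label{lower}
\sigma^2\le4/\delta\le C\log^D(2d).
\end{equation}
In arbitrary coordinates this reads $\Sigma\preceq C\log^D(2d)\,G^{-1}\preceq C\log^D(2d)\,J^{-1}$.

By \eqref{upper}, \eqref{lower} and \ref{kls}, the stated values of $m$ and $L$ are valid when $G=\mathbf I$. If instead $\frac12\mathbf I\preceq J\preceq2\mathbf I$, then $(2D)^{-1}\mathbf I\preceq G\preceq2\mathbf I$, and \eqref{change} changes them only by constants.\qed

\subsection{Proof of Theorem \ref{thm3}}
A few Hessians evaluated at warm points already give a good preconditioner.

\begin{lemma}\label{prec}
Assume \ref{h4} and \ref{h5}. Let $r\ge\log(2d)$ be an integer, and let $Y_1,\dots,Y_r$ be independent with a common $6$-warm law $\nu$. Put $\widehat J=r^{-1}\sum_i\nabla^2U(Y_i)$. With probability at least $1-7r(d+1)^{D+2}e^{-r}$, the matrix $\widehat J$ is invertible, and in any coordinates $y=Fx$ with $F^{\mathsf T}F=\widehat J$, conditions \ref{h2} and \ref{h3} hold with
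\[
m=c\,r^{-2D-1},\qquad L=Cr^{D+1}.
\]
\end{lemma}
\begin{proof}
Normalize $h_j$ and $G_j$ as in the preceding proof. The statement is invariant under linear changes of variables, so one may take $G=\mathbf I$. For every event $E$, one has $\nu(E)\le6\pi(E)^{1/2}$. By \ref{cw} with $q=2r$, and with a small constant $\delta_0$,
\[
\nu(h_j>Cr^D)\le6e^{-r},\qquad\nu(h_j<\delta_0)\le e^{-1}.
\]
Outside an event of probability at most $N(6r+1)e^{-r}$, it follows that $\delta_0/r\le r^{-1}\sum_ih_j(Y_i)\le Cr^D$ for every $j$. Then $(c/r)\mathbf I\preceq\widehat J\preceq Cr^D\mathbf I$. Apply \eqref{change} to the constants obtained above for $G=\mathbf I$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm3}.}
For $t\ge0$, let $\pi_t$ have potential $U+t|x|^2/2$ and normalizing constant $\mathcal Z(t)$. Each of these potentials satisfies \ref{h4} and \ref{h5}. Put
\[
t_0=4d\Theta^2,\qquad t_{i+1}=(1-\omega)t_i,\qquad\omega=\frac1{2\sqrt d}.
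\]
Stop at the first term that is at most $1/(2\Theta^2d^2)$, and append the value $0$. The resulting sequence has $S\le C\sqrt d\log(2d\Theta)$ terms. One first checks that every target has a $6$-warm predecessor.

For the first target, let $\nu_0$ be the law $N(0,\mathbf I/t_0)$ conditioned on $|x|\le1/\Theta$. By Markov's inequality, this event has probability at least $3/4$. Since $U\ge0$ everywhere and $U\le1$ on the ball, $d\nu_0/d\pi_{t_0}\le4e/3\le6$.

For the intermediate targets, $x\cdot\nabla U\ge0$ and integration by parts give $\pi_t(|x|^2)\le d/t$. The measure $\pi_t$ is $t$-strongly log-concave, so it satisfies \ref{h2} with $m=t$. Hence
\[
(\log\mathcal Z)''(t)=\Var_{\pi_t}(|x|^2/2)\le d/t^2.
\]
With $t'=(1-\omega)t$, it follows that
\[
\pi_{t'}\big((d\pi_t/d\pi_{t'})^2\big)=\frac{\mathcal Z((1+\omega)t)\,\mathcal Z((1-\omega)t)}{\mathcal Z(t)^2}\le\exp\Big(\frac{\omega^2d}{(1-\omega)^2}\Big)\le e.
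\]

For the last target, convexity gives $|x|\le\Theta(1+U(x))$. By \eqref{meanU} and \ref{vare}, $\pi(|x|^2)\le5\Theta^2d^2$. For $t\le1/(2\Theta^2d^2)$, Jensen's inequality then yields $d\pi_t/d\pi\le\exp(t\,\pi(|x|^2)/2)\le e^{5/4}\le6$.

The algorithm keeps two groups of $r=\lceil C\log(2dS/\varepsilon)\rceil$ points, initially independent with law $\nu_0$. For each successive target $\pi'$, it does the following.
\begin{enumerate}
\item Form $\widehat J$ for the potential of $\pi'$ from the first group. In the resulting coordinates, apply Theorem \ref{thm1} independently to each point of the second group. Use $K=0$, $B=6$, the constants of Lemma \ref{prec} and accuracy $\varepsilon/(4rS)$.
\item Exchange the roles of the two groups and repeat.
\end{enumerate}
If $\widehat J$ is singular, the points are left unchanged.

Suppose that, before a stage, all points are independent with a law $\nu$ that is $6$-warm for $\pi'$. Conditionally on the first group, the second group still has law $\nu^{\otimes r}$. For a large enough constant in $r$, Lemma \ref{prec} fails with probability at most $\varepsilon/(4S)$. After step 1, the joint law is therefore within $\varepsilon/(2S)$ of $\nu^{\otimes r}\otimes(\pi')^{\otimes r}$. The same argument applies to step 2, because $\pi'$ is warm for itself. Thus the stage ends within $\varepsilon/S$ of $(\pi')^{\otimes2r}$.

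Markov kernels do not increase total variation distance, so the errors of the $S$ stages add up to at most $\varepsilon$. Each stage uses $2r$ Hessians, two factorizations and at most $Cr^C$ gradients. This is the stated cost.\qed

\subsection{Examples}
{\bf Regression with an even power loss.} Let $D$ be even and
\[
U(x)=\sum_{j=1}^N(a_j\cdot x-y_j)^D+\tfrac12x^{\mathsf T}Hx,\qquad H\succeq0,
\]
with $e^{-U}$ integrable. By Remark \ref{class}, \ref{h5} holds. Hence the second bound of Corollary \ref{cor} applies, after preconditioning, to every design, every response vector and every $H$. In the preconditioned coordinates, one gradient costs two products with the design matrix, one with $H$, and two triangular solves.

{\bf Double well.} Let $U(x)=|x|^4/4-|x|^2/2$, so that $K=1$. Integration by parts against $x|x|^{2q}$ gives
\[
\pi(|x|^{2q+4})=\pi(|x|^{2q+2})+(d+2q)\pi(|x|^{2q}).
\]
Hence $\||x|^2\|_{q+2}\le1+\sqrt{d+2q}$, and \ref{h3} holds with $L=C\sqrt d$. Replacing $U$ by $-1/4$ on the unit ball changes it by at most $1/4$. The new potential is convex and radial, and its covariance has norm at most $C/\sqrt d$. By \ref{kls} and the bounded perturbation lemma \cite{BGL}, one may take $m=c\sqrt d/\log(2d)$. Thus $Q\le C\sqrt{\log(2d)}$, and the cost from a warm start is polylogarithmic in $d/\varepsilon$.

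{\bf Lattice $\varphi^4$ model.} On a discrete torus with $d$ sites, let
\[
U(x)=\sum_i\Big(\frac g4x_i^4+\frac\kappa2x_i^2\Big)+\frac12\sum_{i\sim j}(x_i-x_j)^2,\qquad g>0,\quad\kappa\in\R.
\]
Here $K=\max(-\kappa,0)$, and constants may depend on $g$, $\kappa$ and the lattice dimension. Integrate by parts against $(x_i^{2q-1})_i$ for an integer $q\ge1$. The coupling term is nonnegative, so translation invariance gives
\[
g\,\pi(x_1^{2q+2})\le K\pi(x_1^{2q})+(2q-1)\pi(x_1^{2q-2}).
\]
Hence $\|x_1^2\|_q\le C\sqrt q$. Since $|\nabla^2U|\le C(1+\max_ix_i^2)$, condition \ref{h3} holds with $L=C\sqrt{\log(2d)}$. The cost from a warm start is therefore polylogarithmic in the volume and in $1/\varepsilon$ whenever the spectral gap is bounded below uniformly in the volume. See \cite{BD} for bounds of that kind.

\appendix
\section{Proof of Remark \ref{basic} and facts on domains}\label{app}
The Poincar\'e inequality implies that $|x|$ has an exponential moment \cite[Section 4.4]{BGL}. Polynomials are therefore integrable, and a cutoff argument justifies integration by parts for them.

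Next, $U(x)\to\infty$ as $|x|\to\infty$. Otherwise $U$ would be bounded above along a sequence with $|x_i|\to\infty$. Since $\nabla U$ has degree at most $D-1$, $U$ would then be bounded above on the balls of radius $|x_i|^{-D}$ around $x_i$. These balls would have mass at least a constant times $|x_i|^{-Dd}$, which contradicts the exponential moment. So $W$ has compact sublevel sets, and conservation of $W$ shows that the flow is complete.

Integration by parts and the Cauchy--Schwarz inequality give
\[
1=\pi\big((x_1-\pi(x_1))\,\partial_1U\big)^2\le\Var_\pi(x_1)\,\pi(\partial_1^2U)\le L/m.
\]

The operator $\cD$ is essentially self-adjoint on $C_c^\infty(\R^d)$ \cite[Section 3.2]{BGL}. On that space, Bochner's identity reads $\|\cD u\|^2=\|\nabla^2u\|^2+\pi(\nabla^2U[\nabla u])$. Approximation in the graph norm and Fatou's lemma give, for every $u$ in the domain of $\cD$,
\begin{equation}\label{bochD}
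\|\nabla^2u\|^2+\pi\big((\nabla^2U+K\mathbf I)[\nabla u]\big)\le\|\cD u\|^2+K\|\nabla u\|^2.
\end{equation}

Finally, $f\mapsto f\circ\Phi^t$ is a unitary group on $L^2(\mu)$ that preserves $C_c^\infty(\R^{2d})$. This space is therefore a core for the skew-adjoint generator $\cL$. Consequently the domain of $\cL$ consists of all $f\in L^2(\mu)$ for which the distribution $\cL f$ lies in $L^2(\mu)$.

\end{document}
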